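\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\di}{\,\mathrm d}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Performance of median regression for every design\\ and every heteroscedastic profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

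\begin{document}
\maketitle

\begin{abstract}
We study median (least absolute deviations) regression with a fixed design and independent symmetric errors, each with its own unknown scale. No condition is placed on the design, the dimension or the scales. We prove matching non-asymptotic upper and lower bounds on the excess absolute prediction risk. Both are values of one quadratic program with a capacity constraint, taken at and just below a critical capacity. We also give deterministic bounds through a matrix version of the trimmed harmonic mean that governs the empirical median. They imply that median regression is never worse than least squares by more than a constant factor in this risk. Up to a factor $\sqrt{\log d}$ in dimension $d$, the same matrix quantity bounds from below the risk of every M-estimator with concave score, even one tuned by an oracle. Finally, we show that the comparison with least squares fails in squared error, by a factor at least of order $\log d$.
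\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $X$ be a deterministic $n\times d$ matrix of rank $d$, with rows $x_1,\dots,x_n$. We observe
\[
Y_i=\langle x_i,\theta\rangle+\xi_i,\qquad \xi_i=\sigma_iZ_i,\qquad i=1,\dots,n,
\]
where $\theta\in\R^d$ and the scales $0<\sigma_1\le\dots\le\sigma_n$ are unknown. The scales may depend on the design in any way, and no estimator below uses their order. The $Z_i$ are independent and symmetric, and for some $A\ge1$,
\begin{equation}
\label{eq:noise}
t/A\le\P(|Z_i|\le t)\le At\quad(0\le t\le1),\qquad \E Z_i^2\le A.
\end{equation}
Gaussian errors satisfy this with $A=2$. An estimate $b$ is judged by how well it predicts a fresh sample $Y'$ in absolute value:
\[
\Phi(u)=\sum_{i=1}^n\E\big(|Y_i'-\langle x_i,b\rangle|-|Y_i'-\langle x_i,\theta\rangle|\big),\qquad u=X(b-\theta).
\]
Within a factor $2A$, this is $\sum_iu_i^2/(\sigma_i+|u_i|)$. The \emph{risk} of an estimator is the expected value of $\Phi$.

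Two estimators come to mind first. Least squares has risk $R_\LS$ at least of order $\sum_iP_{ii}\sigma_i$, where $P$ is the hat matrix (Corollary \ref{cor:ls}), so one very noisy observation can ruin it. Least squares with weights $\sigma_i^{-2}$ avoids this defect, but needs the scales. We study the median regression estimator
\[
\hat\theta\in\operatorname*{argmin}_{b\in\R^d}\sum_{i=1}^n|Y_i-\langle x_i,b\rangle|,
\]
which needs neither the scales nor any tuning. Its risk is denoted by $R_\med$.

When $d=1$ and $x_i=1$, this is the empirical median. Louati \cite{louati} found that its error at confidence $1-\delta$ is of order
\begin{equation}
\label{eq:louati}
\frac{\sqrt{n\log(1/\delta)}}{\sum_{i>j}\sigma_i^{-1}},\qquad j\asymp\sqrt{n\log(1/\delta)},
\end{equation}
with different constants in $j$ for the upper and the lower bound, and compared this favorably with the error of the empirical mean. The argument counts the observations on either side of a fixed point, and so relies on the order of the real line. In regression, precise observations may inform only some directions, and a single observation may have leverage close to one.

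Our goal is to determine what replaces \eqref{eq:louati} for an arbitrary design, and whether the median keeps its advantage over the mean. We prove that
\[
c\,\E Q_2\le R_\med\le\frac{C}{(2-\kappa)^2}\,\E Q_\kappa\quad(1\le\kappa<2),
\qquad\text{and}\qquad R_\med\le C\,R_\LS,
\]
where $Q_\kappa$ is the quadratic program \eqref{eq:Q} and the constants depend only on $A$.

\paragraph{Notations}
The letters $c,C$ denote positive constants that depend only on $A$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $V$ for the column space of $X$, and $M_j$ for the $j$-th \emph{column} of a matrix $M$. We set $\hat u=X(\hat\theta-\theta)$ and $\eps_i=\operatorname{sign}\xi_i$. These signs are independent, uniform, and independent of $(|\xi_i|)_i$. Among several minimizers we take the first in lexicographic order. This rule is used only in Theorems \ref{thm:upper} and \ref{thm:losses}; the other results hold for every measurable choice.

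\paragraph{Structure of the paper}
Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:discussion} relates them to earlier work and describes their limits. Section \ref{sec:proofs} contains the proofs.

\section{Analysis of median regression: Main results}
\label{sec:main}

Two quantities appear in the results. For a capacity $\kappa\ge1$, the first is
\begin{equation}
\label{eq:Q}
Q_\kappa=\min\Big\{\sum_{i=1}^n\sigma_iw_i^2:\ \sum_{i=1}^nw_i\eps_ix_i=\sum_{i=1}^n\eps_ix_i,\quad 0\le w_i\le\kappa\Big\}.
\end{equation}
It is finite, since $w_i\equiv1$ is feasible, and its law does not depend on the shape of the noise. The random vector $\sum_i\eps_ix_i$ has to be shared among the observations. Precise observations carry it cheaply, but each can carry only a bounded amount.

The second quantity is deterministic. For $\kappa>0$, with $\min\emptyset=\infty$, let
\begin{equation}
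\label{eq:H}
\cH(\kappa)=\min\Big\{\sum_{j=1}^n\sigma_j|M_j|^2:\ M\in\R^{n\times n},\ MX=X,\ \max_j|M_j|\le\kappa\Big\}.
\end{equation}
Taking $M=P$ shows that it is finite when $\kappa^2\ge\max_iP_{ii}$, and in particular when $\kappa\ge1$. Without the last constraint, the Gauss--Markov theorem gives a matrix harmonic mean,
\[
\cH(\infty)=\tr\Big[\Big(\sum_ix_ix_i^\top\Big)\Big(\sum_i\sigma_i^{-1}x_ix_i^\top\Big)^{-1}\Big].
\]
The constraint plays the role of the trimming in \eqref{eq:louati}; see \eqref{eq:location} below.

\subsection{Upper bounds}

\begin{theorem}
\label{thm:upper}
For every design, all scales and every $\kappa\in[1,2)$,
\[
R_\med\le\frac{128A^2}{(2-\kappa)^2}\,\E Q_\kappa.
\]
\end{theorem}

The next result turns any linear unbiased estimator $MY$ of $X\theta$ with bounded columns into a guarantee for median regression. The matrix $M$ may depend on the unknown scales.

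\begin{theorem}
\label{thm:oracle}
The following hold for every design and all scales.
\begin{enumerate}
\item[(i)] If $MX=X$ and $\max_j|M_j|\le4$, then
\[
R_\med\le C\sum_{i,j}M_{ij}^2\Big(\sigma_j+\sigma_i\,e^{-c/|M_j|^2}\Big).
\]
In particular, $R_\med\le C\,\cH\big(c/\sqrt{\log(2\sigma_n/\sigma_1)}\big)$.
\item[(ii)] For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi(\hat u)\le C\log(2/\delta)\;\cH\big(c/\sqrt{\log(2d/\delta)}\big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark}
Part (ii) does not use the moment condition in \eqref{eq:noise}. Part (i) applies to $M=P$ whatever the leverages, which leads to the following comparison.

\begin{corollary}
\label{cor:ls}
For every design and all scales,
\[
c\,R_\med\le\sum_{i=1}^nP_{ii}\,\sigma_i\le C\,R_\LS.
\]
\end{corollary}

\subsection{Lower bounds}

\begin{theorem}
\label{thm:lower}
For every design, all scales and every value of $\eps$,
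\[
\P\big(\Phi(\hat u)\ge2^{-14}A^{-4}\,Q_2\ \big|\ \eps\big)\ge\frac12.
\]
Moreover, $\P\big(Q_2\ge\cH(4)/5\big)\ge1/12$. In particular, $R_\med\ge c\,\E Q_2$, and $\Phi(\hat u)\ge c\,\cH(4)$ with probability at least $1/24$.
\end{theorem}

\paragraph{Remark}
Theorems \ref{thm:upper} and \ref{thm:lower} meet at the capacity $2$, and the remaining gap is unavoidable because the risk is discontinuous in the design. Take $n=2$, $d=1$, $\sigma_2=1$, and let $\sigma_1$ and $\eta>0$ be small.

If $(x_1,x_2)=(1,1+\eta)$, the fit interpolates $Y_2$.  Then $R_\med\ge c$, while $Q_\kappa\le4\sigma_1+(2-\kappa+\eta)^2$. So the factor $(2-\kappa)^{-2}$ in Theorem \ref{thm:upper} has the right order.

If $(x_1,x_2)=(1+\eta,1)$, the fit interpolates $Y_1$. Then $R_\med\le C\sigma_1$, while $Q_\kappa\ge(2-\kappa-\eta)_+^2$ when $\eps_1=\eps_2$. So Theorem \ref{thm:lower} fails for every capacity below $2$.

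\medskip
One may hope to improve on the median by choosing the loss more carefully. Call a loss $\rho$ \emph{intermediate} if it is even and convex, and has on $(0,\infty)$ a positive concave derivative. Examples are $|t|^p$ for $1\le p\le2$, and the Huber, pseudo-Huber and log-cosh losses with any threshold. Let $R_\rho$ be the risk of the minimizer of $\sum_i\rho(Y_i-\langle x_i,b\rangle)$.

\begin{theorem}
\label{thm:losses}
For every design and all scales,
\[
\inf_{\rho\ \mathrm{intermediate}}R_\rho\ \ge\ \frac{c\,\cH(C)}{\sqrt{\log(2d)}}.
\]
\end{theorem}

Thus the functional $\cH$, which median regression attains without tuning up to a logarithmic change of its argument, also limits what an oracle can obtain by tuning the loss.

\section{Discussion and prior work}
\label{sec:discussion}

\paragraph*{Prior work}
The harmonic mean of the scales appears in the bounds of Xia \cite{xia} and of Devroye, Lattanzi, Lugosi and Zhivotovskiy \cite{dllz} for the empirical median. The two-sided result \eqref{eq:louati} of Louati \cite{louati} is our starting point. Better location estimators exist; see Compton and Valiant \cite{cv} and Han, Shetty and Shkrob \cite{hss}.

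The classical theory of median regression is asymptotic \cite{bk,koenker}. It gives a sandwich covariance, which corresponds to $\cH(\infty)$. It assumes vanishing leverages and, in its standard form, comparable scales. Extensions to growing dimension restrict $d$ to a small power of $n$ \cite{heshao}. With very unequal noise, d'Orsi, Novikov and Steurer \cite{dns} analyze Huber regression when the column space contains no approximately sparse vector.

The closest recent work is that of Compton and Schramm \cite{cs}, who consider independent sub-Gaussian covariates and assume that $m$ of the scales are bounded. They give a polynomial-time estimator that succeeds for $m\gg d^{3/4}n^{1/4}$. For Gaussian covariates, they also show that convex M-estimators cannot recover $\theta$ exactly when only $m\ll\sqrt{dn}$ of the observations are noiseless. For fixed designs, Baraud and Maillard \cite{bm} study a min-max estimator, different from ours, under heteroscedastic errors. Baraud \cite{baraud} shows that such an estimator can be inconsistent where least squares converges, already when $d=1$.

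\paragraph*{Comparison with previous results.}
We know of no earlier two-sided bound for median regression, nor any constant-factor comparison with least squares, that holds for all designs and all scales. Theorem \ref{thm:losses} covers fewer losses than the barrier of \cite{cs}, but applies to every design and every profile.

To recover the location model, let $d=1$ and $x_i=1$. Averaging the rows of $M$ shows that we may take them all equal to one vector $m$, with $\sum_im_i=1$ and $|m_i|\le\kappa/\sqrt n$. Then
\begin{equation}
\label{eq:location}
\frac{n}{4\sum_{i>\lfloor\sqrt n/(2\kappa)\rfloor}\sigma_i^{-1}}\le\cH(\kappa)\le\frac{n}{\sum_{i>\lceil\sqrt n/\kappa\rceil}\sigma_i^{-1}}.
\end{equation}
The left inequality is Cauchy--Schwarz, since the trimmed weights sum to at most $1/2$. For the right one, put $j=\lceil\sqrt n/\kappa\rceil$ and $\Sigma=\sum_i(\sigma_i\vee\sigma_j)^{-1}\ge j/\sigma_j$. The weights $m_i=(\sigma_i\vee\sigma_j)^{-1}/\Sigma$ give $\cH(\kappa)\le n/\Sigma$. Moreover, $\Phi(\hat u)\ge c\,\Sigma\,(|\hat\theta-\theta|\wedge\sigma_j)^2$. Hence Theorem \ref{thm:oracle}(ii), with $j\ge C\sqrt{n\log(2/\delta)}$, gives back the upper bound in \eqref{eq:louati}.

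\paragraph*{Comparison with least squares in squared error.}
The inequality $R_\med\le CR_\LS$ cannot be reversed, as the location model shows when $\sigma_n\to\infty$. It is natural to ask whether it also holds for the squared prediction error. It does not.

\begin{proposition}
\label{prop:square}
There are designs of arbitrarily large dimension $d$, and Gaussian errors with positive scales, such that every median regression estimator satisfies
\[
\E|X(\hat\theta-\theta)|^2\ge c\,(\log d)\;\E|X(\hat\theta_\LS-\theta)|^2.
\]
\end{proposition}

\paragraph*{Origin of the tools.}
Theorem \ref{thm:upper} uses a replace-one argument of the kind familiar from algorithmic stability \cite{be}. In Theorem \ref{thm:lower}, a linear program with random costs is bounded below by a quadratic one, in the spirit of the resistance bounds of Lyons, Pemantle and Peres \cite{lpp}. Theorem \ref{thm:oracle}(i) bounds an offset Rademacher process \cite{lrs}. The usual contraction argument would give an infinite bound at high leverage. We apply it separately at each noise scale, inside cells weighted as in model selection \cite{bbm}, and recombine the cells with an inequality of Maurey \cite{maurey}. Lemma \ref{lem:tail} uses a well-conditioned basis, as in the literature on row sampling \cite{ddhkm}.

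\paragraph*{Limits of the results.}
The sharp characterization is the one through $Q_\kappa$. The bounds through $\cH$ leave a logarithmic gap in its argument, and the upper ones can be infinite at high leverage, where the first bound of Theorem \ref{thm:oracle}(i) should be used instead. We do not know whether the factor $\sqrt{\log(2d)}$ in Theorem \ref{thm:losses} is needed, nor whether $\log d$ is the worst ratio in Proposition \ref{prop:square}. Finally, we claim no optimality among all estimators, which is ruled out by \cite{cv,cs}.

\section{Proofs}
\label{sec:proofs}

\paragraph{Conventions}
By equivariance we take $\theta=0$. Put
\[
L(u)=\|\xi-u\|_1-\|\xi\|_1,\qquad h_a(t)=\frac{t^2}{a+|t|},\qquad\Psi(u)=\sum_ih_{\sigma_i}(u_i).
\]
Then $\Phi(u)=\E L(u)$ and $L(\hat u)\le0$. Also $\Phi(\hat u)\le\|\hat u\|_1\le2\|\xi\|_1$, so $R_\med$ is finite. The function $h_a$ is even and convex, and
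\begin{equation}
\label{eq:h}
\frac{t^2\wedge a^2}{a}\le\frac{t^2}{a}\wedge|t|\le2h_a(t),\qquad\frac{\Psi}{2A}\le\Phi\le2A\Psi;
\end{equation}
the second statement is Lemma \ref{lem:phi}. If $W$ is a linear combination of independent signs with variance at most $r^2$, integrating Hoeffding's inequality gives
\begin{equation}
\label{eq:tail}
\E(|W|-t)_+\le3r\,e^{-t^2/(2r^2)}\qquad(t\ge0).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

The following inequality serves for both the upper and the lower bound.

\begin{lemma}
\label{lem:basic}
Let $1\le\kappa\le2$, let $w$ be the minimizer in \eqref{eq:Q}, and put $S=\sum_i\sigma_iw_i^2(1\vee Z_i^2)$. Then $\E[S\mid\eps]\le2AQ_\kappa$, and for every $u\in V$,
\[
\Big(1-\frac\kappa2\Big)\langle\eps,u\rangle-\frac\kappa2L(u)\le\sqrt{4A\,S\,\Phi(u)}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $w$ depends only on $\eps$. For the second, note that
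\[
L(u)+\langle\eps,u\rangle=2\sum_i(\eps_iu_i-|\xi_i|)_+.
\]
Since $u\in V$ and $w$ is feasible,
\[
\langle\eps,u\rangle=\sum_iw_i\eps_iu_i\le\sum_iw_i(|u_i|\wedge|\xi_i|)+\frac\kappa2\big(L(u)+\langle\eps,u\rangle\big).
\]
Now use $|u_i|\wedge|\xi_i|\le(1\vee|Z_i|)(|u_i|\wedge\sigma_i)$, the Cauchy--Schwarz inequality and \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $i$ and condition on $(\xi_k)_{k\ne i}$. By Lemma \ref{lem:monotone}, $\hat u_i=f(\xi_i)$ with $f$ nondecreasing. Let $\xi_i'$ be an independent copy of $\xi_i$. The $i$-th term of $\Phi(\hat u)-L(\hat u)$ has conditional expectation
\begin{align*}
\E|\xi_i'-f(\xi_i)|-\E|\xi_i'-f(\xi_i')|&\le\E|f(\xi_i)-f(\xi_i')|\\
&\le2\,\E|f(\xi_i)-f(0)|=2\,\E[\eps_if(\xi_i)].
\end{align*}
Summing over $i$ and using $L(\hat u)\le0$ gives $R_\med\le2\,\E\langle\eps,\hat u\rangle$. By Lemma \ref{lem:basic} and Cauchy--Schwarz,
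\[
R_\med\le\frac4{2-\kappa}\sqrt{8A^2\,\E Q_\kappa\,R_\med},
\]
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

In this subsection $\eps$ denotes any vector of independent uniform signs. We use three known inequalities. Let the $g_i:\R\to\R$ be $1$-Lipschitz with $g_i(0)=0$.

\begin{itemize}
\item For a finite set $U$ of vectors and any $b:U\to\R$ \cite{mz},
\begin{equation}
\label{eq:contraction}
\E\max_{u\in U}\Big[\sum_i\eps_ig_i(u_i)+b(u)\Big]\le\E\max_{u\in U}\Big[\sum_i\eps_iu_i+b(u)\Big].
\end{equation}
\item For a bounded set $U$ and a convex nondecreasing $G$ \cite[proof of Theorem 4.12]{lt},
\begin{equation}
\label{eq:contractionG}
\E\,G\Big(\sup_{u\in U}\sum_i\eps_ig_i(u_i)\Big)\le\E\,G\Big(\sup_{u\in U}\sum_i\eps_iu_i\Big).
\end{equation}
\item If $f$ is convex and $\tilde f(x)=\inf_y\{f(y)+|x-y|^2/16\}$, then $\E e^{\tilde f(\eps)}\,\E e^{-f(\eps)}\le1$ \cite[Theorem 3]{maurey}.
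\end{itemize}
Apply the last one to $f(y)=\max_{u\in U}[\langle y,v_u\rangle+\beta_u]$, and use Jensen's inequality. This gives
\begin{equation}
\label{eq:maurey}
\log\E\exp\max_{u\in U}\big[\langle\eps,v_u\rangle+\beta_u-4|v_u|^2\big]\le\E\max_{u\in U}\big[\langle\eps,v_u\rangle+\beta_u\big].
\end{equation}

The first lemma says that contraction may be applied around a center that depends on $u$, at the price of the description length of that center.

\begin{lemma}
\label{lem:cells}
Let $U\subset\R^n$ be finite, $I\subset\{1,\dots,n\}$ and $\lambda>0$. Give each $u\in U$ a label $q(u)$. Give each label $q$ a center $m(q)\in\R^I$ and a length $\ell(q)$, with $\sum_qe^{-\ell(q)}\le e^k$. Then for any $b:U\to\R$,
\begin{multline*}
\E\max_{u\in U}\Big[\sum_{i\in I}\eps_ig_i(u_i)+b(u)\Big]\\
\le\frac k\lambda+\E\max_{u\in U}\Big[\sum_{i\in I}\eps_i\big(u_i-m_i(q(u))\big)+4\lambda\sum_{i\in I}g_i(u_i)^2+\frac{\ell(q(u))}\lambda+b(u)\Big].
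\end{multline*}
\end{lemma}

\begin{proof}
Let $B$ be the expectation on the right. Let $\Xi_q$ be the maximum on the left, restricted to the points with label $q$. By \eqref{eq:maurey},
\[
\frac1\lambda\log\E e^{\lambda\Xi_q}\le\E\max_{q(u)=q}\Big[\sum_{i\in I}\eps_ig_i(u_i)+4\lambda\sum_{i\in I}g_i(u_i)^2+b(u)\Big].
\]
Apply \eqref{eq:contraction}, subtract the centered variable $\sum_{i\in I}\eps_im_i(q)$, and enlarge the maximum to $U$. This bounds the right side by $B-\ell(q)/\lambda$. Hence
\[
\exp\big(\lambda\,\E\max_q\Xi_q\big)\le\sum_q\E e^{\lambda\Xi_q}\le e^{k+\lambda B}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:offset}
Let $\eta=1/(8A)$. Suppose also that $|g_i|\le a_i$, where each $a_i$ is an integer power of $2$. If $MX=X$ and $\max_j|M_j|\le4$, then
\[
\E\sup_{u\in V}\sum_i\big[\eps_ig_i(u_i)-\eta\,h_{a_i}(u_i)\big]\le C\sum_{i,j}M_{ij}^2\Big(a_j+a_i\,e^{-c/|M_j|^2}\Big).
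\]
\end{lemma}

\begin{proof}
By monotone convergence, we may replace $V$ by a finite subset containing $0$. Call \emph{levels} the values taken by the $a_i$. For a level $s$ and an index $j$, define
\[
I_s=\{i:a_i=s\},\quad w_j^s=\sum_{i\in I_s}\eps_iM_{ij},\quad W_j^s=\sum_{i:\,a_i\ge s}\eps_iM_{ij},\quad\pi_j^s=\sum_{i:\,a_i\ge s}M_{ij}^2\le16.
\]
Also let $W_j=\langle\eps,M_j\rangle$. Terms with $\pi_j^s=0$ are omitted from the sums below.

\emph{Step 1: labels.} Let $K\ge16$ be a constant to be fixed. Say that the coordinate $u_j$ is \emph{rounded at level $s$} if
\[
|u_j|>a_j\quad\text{and}\quad|u_j|>Ks/\pi_j^s.
\]
In that case let $q_j^s$ be $u_j/s$ rounded toward zero, which is a nonzero integer. Otherwise let $q_j^s=0$. Put $y_j^s=u_j-sq_j^s$, so that $|y_j^s|\le s$ for a rounded coordinate.

At level $s$, the label of $u$ is $q^s\in\mathbb Z^n$. Its center and length are
\[
m_i=s\sum_jM_{ij}q_j^s,\qquad\ell=\sum_{j:\,q_j^s\ne0}\Big(\frac1{\pi_j^s}+2\log|q_j^s|\Big).
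\]
Since $\sum_{q\ne0}q^{-2}\le4$, the lengths satisfy the hypothesis of Lemma \ref{lem:cells} with $k_s=4\sum_je^{-1/\pi_j^s}$. Since $Mu=u$ on $V$, we have $\sum_{i\in I_s}\eps_i(u_i-m_i)=\sum_jw_j^sy_j^s$.

\emph{Step 2: comparison.} Apply Lemma \ref{lem:cells} to the blocks $I_s$ one after the other, conditionally on the signs outside the block, with $\lambda=\eta/(16s)$. By \eqref{eq:h}, $4\lambda g_i(u_i)^2\le(\eta/2)h_{a_i}(u_i)$ for $i\in I_s$. The expectation in the statement is therefore at most
\begin{equation}
\label{eq:separated}
\frac{16}\eta\sum_ssk_s+\sum_j\E\sup_{u_j\in\R}F_j(u_j),
\end{equation}
where
\[
F_j(u_j)=\sum_sw_j^sy_j^s+\frac{16}\eta\sum_{s\ \mathrm{rounded}}s\Big(\frac1{\pi_j^s}+2\log\frac{|u_j|}s\Big)-\frac\eta2h_{a_j}(u_j).
\]
The coordinates are now separated.

\emph{Step 3: one coordinate.} If $|t|\le a_j$, no level is rounded, and
\[
F_j(t)\le W_jt-\eta t^2/(4a_j)\le a_jW_j^2/\eta.
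\]

Let now $|t|>a_j$, so that $(\eta/2)h_{a_j}(t)\ge\eta|t|/4$. The ratio $s/\pi_j^s$ at least doubles from one level to the next. So the rounded levels form an initial segment, on which $\sum s/\pi_j^s\le2|t|/K$ and $s\le16|t|/K$. Since $1+2\log x\le4\sqrt x$ for $x\ge1$,
\[
\sum_{s\ \mathrm{rounded}}\Big[s+\frac{16s}\eta\Big(\frac1{\pi_j^s}+2\log\frac{|t|}s\Big)\Big]\le\frac{C|t|}{\sqrt K}\le\frac{\eta|t|}8,
\]
where the last inequality fixes $K$.

A rounded level has $w_j^sy_j^s\le s+s(|w_j^s|-1)_+$. If there are unrounded levels and $s_*$ is the first of them, they contribute $tW_j^{s_*}$ in total, and $|t|\le Ks_*/\pi_j^{s_*}$. Combining the two cases,
\[
\sup_tF_j(t)\le\frac{a_jW_j^2}\eta+\sum_s\Big[\frac{Ks}{\pi_j^s}\Big(|W_j^s|-\frac\eta8\Big)_++s\big(|w_j^s|-1\big)_+\Big].
\]

\emph{Step 4: summation.} Both $W_j^s$ and $w_j^s$ have variance at most $\pi_j^s$. By \eqref{eq:tail}, the last bracket has expectation at most
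\[
Cs\,(\pi_j^s)^{-1/2}e^{-\eta^2/(128\pi_j^s)}\le Cs\,\pi_j^s\,e^{-c/\pi_j^s}\le Cs\,\pi_j^s\,e^{-c/|M_j|^2}.
\]
The terms $se^{-1/\pi_j^s}$ coming from $k_s$ in \eqref{eq:separated} obey the same bound. We conclude with $\E W_j^2=|M_j|^2$ and $\sum_ss\pi_j^s\le2\sum_ia_iM_{ij}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}(i)]
Since $L(\hat u)\le0$, we have $\Phi(\hat u)/2\le\sup_V[(\Phi-L)-\Phi/2]$. Let $\xi'$ be an independent copy of $\xi$, and define
\[
2g_i(t)=|\xi_i'-t|-|\xi_i'|-|\xi_i-t|+|\xi_i|.
\]
Then $g_i$ is $1$-Lipschitz, $g_i(0)=0$ and $|g_i|\le|\xi_i-\xi_i'|$. Let $a_i$ be the least integer power of $2$ that is at least $\sigma_i\vee|\xi_i-\xi_i'|$. Then $\E a_i\le C\sigma_i$, and $\Phi(u)/4\ge\eta\sum_ih_{a_i}(u_i)$ by \eqref{eq:h}. Jensen's inequality and symmetrization with fresh signs give
\[
R_\med\le4\,\E\sup_{u\in V}\sum_i\big[\eps_ig_i(u_i)-\eta\,h_{a_i}(u_i)\big].
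\]
Apply Lemma \ref{lem:offset} conditionally on $(\xi,\xi')$. Its bound is linear in the $a_i$, so the first claim follows. For the second, note that $\sigma_ie^{-c/|M_j|^2}\le\sigma_1\le\sigma_j$ once $|M_j|^2\le c/\log(2\sigma_n/\sigma_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}(ii)]
Let $M$ attain $B=\cH(\kappa)<\infty$, where $\kappa\le1$, and let $W_j=\langle\eps,M_j\rangle$. Fix $q\ge B$, and put $\eta=1/(32A)$ and $U=\{u\in V:\Psi(u)\le q\}$.

If $\hat u\notin U$, convexity gives a point $u$ between $0$ and $\hat u$ with $\Psi(u)=q$ and $L(u)\le0$. Then $\sup_U(\Phi-L)\ge16\eta q$. Markov's inequality, symmetrization and \eqref{eq:contractionG} give
\[
\P(\hat u\notin U)\le\frac1{8\eta q}\,\E\Big(2\sup_{u\in U}\langle\eps,u\rangle-8\eta q\Big)_+.
\]
On $V$ we have $\langle\eps,u\rangle=\sum_jW_ju_j$. Considering the cases $|u_j|\le\sigma_j$ and $|u_j|>\sigma_j$ separately,
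\[
|W_ju_j|\le2\eta\,h_{\sigma_j}(u_j)+\frac{\sigma_jW_j^2}{4\eta}+2(|W_j|-\eta)_+h_{\sigma_j}(u_j).
\]
Let $T=\sum_j\sigma_jW_j^2$. Since $\E\exp\big(W_j^2/(4|M_j|^2)\big)\le\sqrt2$, Jensen's inequality gives $\E e^{T/(4B)}\le\sqrt2$. With Lemma \ref{lem:tail}, we obtain
\[
\P(\hat u\notin U)\le\frac Cq\,\E(T-8\eta^2q)_++Cd^2e^{-\eta^2/(2\kappa^2)}\le Ce^{-2\eta^2q/B}+Cd^2e^{-\eta^2/(2\kappa^2)}.
\]
This is at most $\delta$ for $q=CB\log(2/\delta)$ and $\kappa=c/\sqrt{\log(2d/\delta)}$. On $U$ we have $\Phi\le2Aq$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We first work conditionally on $\eps$. By optimality of $\hat u$, there is $z\in[-1,1]^n$ with $X^\top z=0$ and $\langle z,\xi\rangle=\|\xi-\hat u\|_1$; take the one of least norm. The vector $\tilde w_i=1-\eps_iz_i$ is feasible for $Q_2$, and
\[
-L(\hat u)=\sum_i|\xi_i|\,\tilde w_i.
\]

Suppose that $\P(\Phi(\hat u)\le q)\ge1/2$. Let $S$ be as in Lemma \ref{lem:basic} with $\kappa=2$. By Markov's inequality, the event $\cE=\{\Phi(\hat u)\le q,\ S\le8AQ_2\}$ has probability at least $1/4$. The vector $\bar w=\E[\tilde w\mid\cE]$ is again feasible. Since $\tilde w_i\le2$ and $\P(|Z_i|\le t\mid\cE)\le4At$,
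\[
\E\big[|Z_i|\tilde w_i\mid\cE\big]=\int_0^\infty\E\big[\tilde w_i\one_{|Z_i|>t}\mid\cE\big]\di t\ge\int_0^\infty(\bar w_i-8At)_+\di t=\frac{\bar w_i^2}{16A}.
\]
Together with Lemma \ref{lem:basic}, this gives
\[
\frac{Q_2}{16A}\le\E[-L(\hat u)\mid\cE]\le\sqrt{32A^2Q_2\,q}.
\]
So $q\ge2^{-13}A^{-4}Q_2$, which proves the first claim.

For the second claim, suppose that $\cE'=\{Q_2\le q\}$ has probability at least $11/12$. Let $w=w(\eps)$ be the minimizer defining $Q_2$, and define two $n\times n$ matrices by
\[
\Gamma=\E[\eps\eps^\top\one_{\cE'}],\qquad N_j=\E[w_j\eps_j\one_{\cE'}\,\eps].
\]
Feasibility of $w$ gives $NX=\Gamma X$. For a unit vector $v$ we have $\E\langle v,\eps\rangle^4\le3$, and so $v^\top\Gamma v\ge1-\sqrt{3/12}=1/2$. Thus $M=\Gamma^{-1}N$ satisfies $MX=X$. By Bessel's inequality,
\[
|M_j|^2\le4|N_j|^2\le4\,\E[w_j^2\one_{\cE'}]\le16.
\]
Hence $\cH(4)\le4\,\E[Q_2\one_{\cE'}]\le4q$. Since $\cH(4)>0$, this excludes $q=\cH(4)/5$.
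\end{proof}

\subsection{Proof of Theorem \ref{thm:losses}}

\begin{proof}
In this proof $\hat u$ is the fit for the loss $\rho$, and $r=\E\Psi(\hat u)$, which we may assume finite. Let $\psi=\rho'$ and $D(t)=\psi(t)/t$. On $(0,\infty)$, $\psi$ is continuous and nondecreasing, and $D$ is nonincreasing. Let $\kappa\ge2$ be a constant to be fixed at the end; until then $c$ and $C$ do not depend on it.

\emph{Step 1: effective scales.} For $s\in\prod_j[\sigma_j,\sigma_n]$, put
\[
D_j=D(s_j),\quad\Delta=\operatorname{diag}(D_j),\quad N=X(X^\top\Delta X)^{-1}X^\top,\quad M=N\Delta.
\]
Then $MX=X$, $N\Delta N=N$ and $0\le M_{jj}\le1$. If $s_j=\sigma_n$, then $D_j\le D_i$ for all $i$, and so $|M_j|^2\le D_j\sum_iD_iN_{ij}^2=M_{jj}\le1$.

By Brouwer's theorem, the map that sends each $s_j$ to the point of $[\sigma_j,\sigma_n]$ nearest to $s_j+|M_j|-\kappa$ has a fixed point. At this point $|M_j|\le\kappa$ for all $j$, with equality on $J=\{j:s_j>\sigma_j\}$.

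Define $\Lambda=\sum_js_jM_{jj}=\sum_j\psi(s_j)N_{jj}$. Since $N$ is symmetric,
\[
\Lambda-\sum_js_j|M_j|^2=\frac12\sum_{i,j}N_{ij}^2(D_i-D_j)\big(\psi(s_j)-\psi(s_i)\big)\ge0.
\]
Consequently,
\begin{equation}
\label{eq:Lambda}
\Lambda\ge\sum_j\sigma_j|M_j|^2\ge\cH(\kappa),\qquad\sum_{j\in J}s_j\le\Lambda/\kappa^2.
\end{equation}

\emph{Step 2: testing the optimality condition.} There are $z_j\in\partial\rho(\xi_j-\hat u_j)$ with $X^\top z=0$. Put $v=N\eps\in V$, $W_j=D_jv_j=\langle\eps,M_j\rangle$ and $\delta_j=\psi(\xi_j)-z_j$. Then
\begin{equation}
\label{eq:test}
\sum_j\psi(\xi_j)v_j=\sum_j\delta_jv_j.
\end{equation}
Given $(|\xi_j|)_j$, the left side is $\sum_j\psi(|\xi_j|)N_{jj}+G$, where $G$ is a centered polynomial of degree two in $\eps$. Bonami's inequality $\E G^4\le81(\E G^2)^2$ \cite[Chapter 9]{odonnell} and H\"older's inequality give
\[
\P(G\ge0)\ge\frac{(\E|G|)^2}{4\,\E G^2}\ge\frac1{324},
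\]
the case $G=0$ being trivial.

Let $t_j=\sigma_j/(2A)$. Then $\P(|\xi_j|>t_j)\ge1/2$ and $\psi(t_j)\ge\psi(\sigma_j)/(2A)$. Also $\sum_{j\notin J}\psi(\sigma_j)N_{jj}\ge\Lambda/2$ by \eqref{eq:Lambda}. By Markov's inequality, with probability at least $1/3$ the indices with $|\xi_j|>t_j$ carry at least a quarter of this sum. So the left side of \eqref{eq:test} is at least $\Lambda/(16A)$ with probability at least $p=10^{-3}$.

\emph{Step 3: the right side.} The monotonicity of $\psi$ and $D$ gives
\begin{equation}
\label{eq:delta}
|\delta_j|\le2|\hat u_j|\,D(|\hat u_j|\vee|\xi_j|)\le2D_j(|\hat u_j|\vee s_j).
\end{equation}
Indeed, $|\delta_j|\le|\hat u_j|D(|\xi_j|)$ if $|\hat u_j|<|\xi_j|$, and $|\delta_j|\le2\psi(|\hat u_j|)$ otherwise. The right side of \eqref{eq:test} is thus at most $T_1+T_2+T_3$, where
\[
T_1=4\sum_j|W_j|\,h_{\sigma_j}(\hat u_j),\qquad T_2=2\sum_{j\in J}s_j|W_j|,\qquad T_3=\sum_{j\notin J}|\delta_jv_j|\one_{|\hat u_j|\le\sigma_j}.
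\]
The event $\cE=\{\Psi(\hat u)\le2r/p\}$ has probability at least $1-p/2$. Lemma \ref{lem:tail} with $t=2\kappa\sqrt{\log(2d)}$, and \eqref{eq:Lambda}, give
\[
\E[T_1\one_\cE]\le C\kappa r\sqrt{\log(2d)},\qquad\E T_2\le2\Lambda/\kappa.
\]

To bound $T_3$, fix $j\notin J$, and let $\E_j$ denote expectation over $\xi_j$ alone. Let $f(\xi_j)$ be $\hat u_j$ clipped to $[-\sigma_j,\sigma_j]$. It is nondecreasing by Lemma \ref{lem:monotone}. Put $\beta=f(t_j)\vee(-f(-t_j))$. Then $|f|\le\beta$ on $[-t_j,t_j]$, and $\beta^2\le4\,\E_jf^2$. On $\{|\hat u_j|\le\sigma_j\}$, \eqref{eq:delta} and the concavity of $\psi$ give
\[
|\delta_j|\le
\begin{cases}
4AD_j|f(\xi_j)|&\text{if }|\xi_j|>t_j,\\
2D_j\sigma_j&\text{if }|\xi_j|\le2\beta,\\
\beta\,\psi'(|\xi_j|/2)&\text{if }2\beta<|\xi_j|\le t_j,
\end{cases}
\]
where $\psi'$ is the right derivative. The second case has probability at most $2A\beta/\sigma_j$. For the third, $\psi'$ is nonnegative and nonincreasing, so \eqref{eq:noise} gives
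\[
\E_j\big[\psi'(|\xi_j|/2)\one_{|\xi_j|\le t_j}\big]\le\frac A{\sigma_j}\int_0^{t_j}\psi'(t/2)\di t\le2AD_j.
\]
Hence $\E_j\big[|\delta_j|\one_{|\hat u_j|\le\sigma_j}\big]\le CD_j(\E_jf^2)^{1/2}$.

Next, $D_j|v_j|\le M_{jj}+|\sum_{i\ne j}\eps_iM_{ij}|$. This bound does not involve $\xi_j$, and its second moment is at most $2|M_j|^2$. By Cauchy--Schwarz, \eqref{eq:h} and \eqref{eq:Lambda},
\[
\E T_3\le C\sum_j|M_j|\big(\E[\hat u_j^2\wedge\sigma_j^2]\big)^{1/2}\le C\sqrt{\Lambda r}.
\]

\emph{Step 4: conclusion.} With probability at least $p/2$, we have $\Lambda/(16A)\le T_1\one_\cE+T_2+T_3$. Therefore
\[
\frac{p\Lambda}{32A}\le C\kappa r\sqrt{\log(2d)}+\frac{2\Lambda}\kappa+C\sqrt{\Lambda r}.
\]
Take $\kappa=128A/p$. Then $r\ge c\Lambda/\sqrt{\log(2d)}$, and \eqref{eq:h} and \eqref{eq:Lambda} finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:square}}

We use $k$ noisy observations and many nearly noiseless ones. The latter are arranged so that the fit puts an error of order $k$ on one of them, chosen according to the direction of the noise.

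\begin{proof}
\emph{Step 1: the blocks.} Let $\{v_1,\dots,v_m\}$ be a symmetric $1/10$-net of the unit sphere of $\R^k$, with $m\le2\cdot21^k$. Let $\|\cdot\|$ be the norm whose unit ball is its convex hull. Every unit vector $e$ has $\max_l\langle v_l,e\rangle\ge0.995$. Hence $|y|\le\|y\|\le|y|/0.995$, and the vertices of a face with outer unit normal $e$ lie within $1/10$ of $e$.

Put $B_j=\{l:|v_l-v_j|\le1/5\}$. By the above, every $y$ can be written, for some $j$, as $\sum_{l\in B_j}b_lv_l$ with $b_l\ge0$ and $\sum_lb_l=\|y\|$.

The parameter is $b=(b^1,\dots,b^m)$ with $b^j\in\R^{B_j}$, so that $k\le d\le m^2$. Define
\[
y^j=\sum_{l\in B_j}b_l^jv_l,\qquad t^j=\sum_{l\in B_j}b_l^j,\qquad N_j(b)=\|b^j\|_1+|t^j|+|y^j|.
\]
Let $\alpha\ge\beta$ be the total masses of the positive and negative parts of $b^j$, in either order. Then $\pm y^j=(\alpha-\beta)v+\beta(v-v')$ with $v,v'$ in the convex hull of $\{v_l:l\in B_j\}$. Since $\|v-v'\|\le1/2$, we get $\|y^j\|\le\alpha-\beta/2$. On the other hand, $\|b^j\|_1+|t^j|=2\alpha$. Therefore
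\begin{equation}
\label{eq:block}
N_j(b)\ge2\|y^j\|+|y^j|,\quad\text{with equality only if }|t^j|=\|y^j\|.
\end{equation}

\emph{Step 2: a limiting problem.} Let $g$ be standard Gaussian in $\R^k$, and put
\[
F(b)=\|g-y\|_1+\lambda\sum_jN_j(b),\qquad y=\sum_jy^j,\qquad\lambda=\sqrt k/10.
\]
For a given $y$, the least value of $\sum_jN_j$ is $2\|y\|+|y|$, and one block attains it. At a minimizer of $F$, equality thus holds in \eqref{eq:block} for all $j$. By strict convexity of the Euclidean norm, each $y^j$ is then a nonnegative multiple of $y$. Any nonzero block, rescaled and used alone, also gives a minimizer.

It follows that a minimizer of $F$ with the least value of $\sum_jjN_j$ uses at most one block, and satisfies $\max_j|t^j|=\|y\|$. Comparison with $y=g$ gives $\|g-y\|_1\le0.31\sqrt k\,|g|$. Since $\sqrt k\,\|y\|\ge\|y\|_1$, such a minimizer satisfies
\[
\max_j\lambda|t^j|\ge\big(\|g\|_1-0.31\sqrt k\,|g|\big)/10.
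\]
The right side has expectation at least $k/25$.

\emph{Step 3: perturbation.} For an objective $\tilde F$, let $\mu(\tilde F)$ be the least value of $\max_j(\lambda t^j)^2$ over its minimizers. As $\gamma\downarrow0$, the limit points of the minimizers of $F_\gamma=F+\gamma\lambda\sum_jjN_j$ are minimizers of the kind just described. By Fatou's lemma, we can fix $\gamma>0$ with $\E\mu(F_\gamma)>k^2/700$.

The functional $\mu$ is lower semicontinuous under locally uniform convergence of uniformly coercive objectives. By Fatou's lemma again, the strict inequality survives two further changes.

First, $|y^j|$ is a constant multiple of the spherical average of $|\langle e,y^j\rangle|$. We replace it by a sufficiently close finite sum of absolute values of linear forms. The objective is now that of a median regression with some number $n$ of rows. The responses are $g_1,\dots,g_k$ on $k$ rows and $0$ on the others. The design has full rank because of the terms $\|b^j\|_1$.

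Second, we replace the zero responses by independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\le n^{-1/2}$ small enough.

The resulting model has $\theta=0$, and its rows include the forms $(1+\gamma j)\lambda t^j$. Hence $\E|X\hat\theta|^2\ge k^2/700$, whereas $\E|X\hat\theta_\LS|^2=\sum_iP_{ii}\sigma_i^2\le k+1$. Finally, $\log d\le Ck$.
\end{proof}

\subsection{Elementary lemmas and proofs}

\begin{lemma}
\label{lem:phi}
For all $u\in\R^n$, $\Psi(u)/(2A)\le\Phi(u)\le2A\Psi(u)$.
\end{lemma}

\begin{proof}
By symmetry, $\E(|\xi_i-t|-|\xi_i|)=\int_0^{|t|}\P(|\xi_i|\le y)\di y$. The integrand is within a factor $A$ of $(y/\sigma_i)\wedge1$. The integral of this last function lies between $h_{\sigma_i}(t)/2$ and $2h_{\sigma_i}(t)$.
\end{proof}

\begin{lemma}
\label{lem:monotone}
For any convex coercive loss $\rho$, with ties broken lexicographically, the $i$-th fitted value is a nondecreasing function of $Y_i$.
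\end{lemma}

\begin{proof}
Let $b,b'$ be the estimates for two values $y<y'$ of $Y_i$, and let $t,t'$ be the fitted values. If $t>t'$, convexity gives
\[
\rho(y-t')+\rho(y'-t)\le\rho(y-t)+\rho(y'-t').
\]
Then $b'$ is also a minimizer for $y$, and $b$ is also a minimizer for $y'$. The tie-breaking rule forces $b=b'$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let $W_1,\dots,W_n$ be linear combinations of independent signs, each of variance at most $\kappa^2$. For all $q,t\ge0$,
\[
\E\sup_{u\in V,\ \Psi(u)\le q}\ \sum_j(|W_j|-t)_+\,h_{\sigma_j}(u_j)\le3\kappa\,d^2q\,e^{-t^2/(2\kappa^2)}.
\]
\end{lemma}

\begin{proof}
Assume $q>0$. The set $U=\{u\in V:\Psi(u)\le q\}$ is a symmetric convex body in $V$. Choose $u^1,\dots,u^d\in U$ spanning a parallelepiped of maximal volume. By Cramer's rule, every $u\in U$ has coordinates in $[-1,1]$ in this basis. Since $h_a$ is convex and $h_a(dx)\le d^2h_a(x)$, we get $h_{\sigma_j}(u_j)\le d\sum_lh_{\sigma_j}(u_j^l)$. Thus $\sum_j\sup_{u\in U}h_{\sigma_j}(u_j)\le d^2q$, and \eqref{eq:tail} concludes.
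\end{proof}

\paragraph{Proof of Corollary \ref{cor:ls}}
\begin{proof}
Since $\sum_jP_{ij}^2=P_{ii}\le1$, the first inequality is Theorem \ref{thm:oracle}(i) with $M=P$.

For the second, let $u=P\xi$ be the least squares fit, $\tau_i=\E|u_i|$ and $\Lambda=\sum_iP_{ii}\sigma_i$. By \eqref{eq:noise}, $\E|\xi_i|\ge\sigma_i/(2A)$. The Cauchy--Schwarz and Khintchine inequalities, applied conditionally on $(|\xi_i|)_i$, give
\[
\frac\Lambda{2A}\le\E\langle\eps,P\xi\rangle=\sum_i\E\big[(P\eps)_i\,u_i\big]\le\sqrt3\sum_i\sqrt{P_{ii}}\,\tau_i.
\]
Split the last sum according to whether $\tau_i\le\sigma_i$, and use \eqref{eq:h}. The sum is at most $\sqrt{2\Lambda\Psi(\tau)}+2\Psi(\tau)$. Hence, by Jensen's inequality, $\Lambda\le C\Psi(\tau)\le C\,\E\Psi(u)\le CR_\LS$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{baraud} Y.~Baraud. Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082, 2026.

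\bibitem{bm} Y.~Baraud and G.~Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. Preprint, 2025.

\bibitem{bbm} A.~Barron, L.~Birg\'e and P.~Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem{bk} G.~Bassett and R.~Koenker. Asymptotic theory of least absolute error regression. \emph{J. Amer. Statist. Assoc.}, 73, 1978.

\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.

\bibitem{cs} S.~Compton and T.~Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

\bibitem{cv} S.~Compton and G.~Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In \emph{STOC}, 2024.

\bibitem{ddhkm} A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar and M.~W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J. Comput.}, 38, 2009.

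\bibitem{dllz} L.~Devroye, S.~Lattanzi, G.~Lugosi and N.~Zhivotovskiy. On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59, 2023.

\bibitem{dns} T.~d'Orsi, G.~Novikov and D.~Steurer. Consistent regression when oblivious outliers overwhelm. In \emph{ICML}, 2021.

\bibitem{hss} Y.~Han, A.~Shetty and J.~Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.

\bibitem{heshao} X.~He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73, 2000.

\bibitem{koenker} R.~Koenker. \emph{Quantile Regression}. Cambridge University Press, 2005.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lrs} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.

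\bibitem{louati} S.~Louati. Performance of the empirical median for location estimation in heteroscedastic settings. arXiv:2501.16956, 2025.

\bibitem{lpp} R.~Lyons, R.~Pemantle and Y.~Peres. Resistance bounds for first-passage percolation and maximum flow. \emph{J. Combin. Theory Ser. A}, 86, 1999.

\bibitem{maurey} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1, 1991.

\bibitem{mz} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4, 2003.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{xia} D.~Xia. Non-asymptotic bounds for percentiles of independent non-identical random variables. \emph{Statist. Probab. Lett.}, 152, 2019.

\end{thebibliography}
\end{document}
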